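# Optimal Equilibria in Two-Agent Sequential Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential allocation, played as a one shot game, can have many pure Nash equilibria. We ask which one is best, for two agents with additive utilities and strict preferences over $m$ items. For the alternating picking sequence, we characterize the equilibrium outcomes that are Pareto optimal with respect to pairwise comparisons. They are exactly the outcomes of equilibria in which both agents report the same ranking, and there can be exponentially many. We show that an equilibrium of maximum utilitarian welfare can nevertheless be found in $O(m^3)$ time by weighted matching. In contrast, the problem is strongly NP-hard when the picking sequence is part of the input. Finally, for every picking sequence, we compute the best equilibrium for one given agent in $O(m\log m)$ time and show that it also gives her an optimal Stackelberg strategy. This answers a question of Aziz, Goldberg and Walsh.

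## 1 Introduction

In sequential allocation, agents submit rankings of indivisible items, and a picking sequence determines who receives her highest-ranked remaining item at each turn. Aziz, Goldberg and Walsh [5] studied the resulting one shot game. They constructed two pure Nash equilibria (PNE): the *bluff profile*, which reproduces the truthful outcome, and, for two agents, the *crossout profile*, which reproduces the subgame perfect outcome of the turn-by-turn game [12, 13].

These two profiles can have different outcomes, and in each of them all agents report the same ranking. This suggests two questions. *Which other outcomes can a common ranking sustain? Can the best of all equilibria be found this way?*

Later work has mainly concerned fairness and convergence. Amanatidis et al. [2] proved that every two-agent PNE of round-robin is envy-free up to one item. Amanatidis et al. [1] extended this to recursively balanced sequences and showed that it fails for three agents. Lucet et al. [14] studied best response dynamics. Goldberg, Hollender and Tyrovolas [10] proved hardness results for the turn-by-turn game with non-additive utilities. Welfare has been optimized over picking sequences, assuming sincere agents [6]. We know of no earlier result on maximizing welfare over the equilibria of the one shot game. The closest result is the dynamic program of [5] for an optimal Stackelberg strategy, which requires the follower to have a constant number of distinct item values.

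**Results.** All results concern two agents with additive utilities. Preferences over items are strict except in Section 7.

We first characterize, for every picking sequence, the outcomes of equilibria in which the two reports coincide. The condition is that the outcome is Pareto optimal with respect to pairwise comparisons and that certain words are subsequences of the picking sequence (Theorem 1).

For the alternating sequence, we prove that these are *all* the equilibrium outcomes that are Pareto optimal in this sense (Theorem 2). There can be $\varphi^m/(m+1)^2$ or more of them, where $\varphi$ is the golden ratio. The characterization reduces welfare maximization over all PNE to one weighted matching problem (Theorem 3). When the picking sequence is part of the input, we show that the same problem is strongly NP-hard (Theorem 4).

Finally, we compute an optimal Stackelberg strategy in $O(m\log m)$ time for every picking sequence, with no restriction on the number of values (Theorem 5). The leader obtains exactly the utility of her best PNE. Thus the advantage of commitment observed in [5] consists entirely in selecting an equilibrium.

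## 2 Preliminaries

There are two agents, a set $O$ of $m$ items, and a picking sequence $\pi\in\{1,2\}^m$. Agent $i$ has $n_i(t)$ of the first $t$ turns. She has a positive additive utility $u_i$, which induces a strict ranking $\succ_i$ of the items. An item *dominates* another if both agents prefer it.

An *allocation* $(X,Y)$ gives $n_1(m)$ items $X$ to agent 1 and the remaining items $Y$ to agent 2. Its *welfare* is $u_1(X)+u_2(Y)$. A profile of reported rankings is a PNE if neither agent can increase her utility by changing her report.

An *improving swap* is a pair $x\in X$, $y\in Y$ with $y\succ_1x$ and $x\succ_2y$. An allocation is *efficient* if it has no improving swap. Equivalently:

> **(E)** If an agent prefers an item of the other agent to an item of her own, then the former dominates the latter.

This is Pareto optimality with respect to pairwise comparisons, as used in [5, 9]. Indeed, in any Pareto improvement of that kind, each agent gains her favourite among the items that change hands, and these two items form an improving swap.

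Write $\rho[t]$ for the first $t$ items of a ranking $\rho$. The next lemma is essentially known [4, 8, 13].

**Lemma 1.** *Against a report $\rho$, agent $i$ can obtain a set $S$ of $n_i(m)$ items if and only if $|S\cap\rho[t]|\le n_i(t)$ for all $t$. She obtains it by ranking $S$ first, in the order of $\rho$.*

*Proof.* The other agent's picks during the first $t$ turns all lie in $\rho[t]$, which proves necessity.

For sufficiency, we show by induction that both agents take the items of $S$ and $O\setminus S$, respectively, in the order of $\rho$. Suppose turn $t$ is the other agent's $j$-th turn. The $j$-th item of $O\setminus S$ lies in $\rho[t]$. All items of $S\cap\rho[t]$ are gone, since there are at most $n_i(t)$. So she takes that item. ∎

The obtainable sets are therefore the bases of a nested matroid. We use two standard facts. A basis has maximum weight if and only if no single exchange improves it. A maximum weight basis contains as many items as any basis does from each set of the form $\{o:u_i(o)\ge c\}$.

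Call $\rho[t]$ *tight* for $S$ if $|S\cap\rho[t]|=n_i(t)$. In that case the other agent's picks during the first $t$ turns are exactly $\rho[t]\setminus S$. For an obtainable set $S$, with $x\in S$ and $y\notin S$, Lemma 1 gives:

> **(X)** The set $S-x+y$ is obtainable if and only if every tight prefix containing $y$ also contains $x$.

**Example 1.** Equilibria need not be efficient, even for two agents. Take $\pi=1212$, true rankings $a,b,c,d$ and $c,b,a,d$, and reports $c,a,b,d$ and $b,a,d,c$. The outcome is $(\{a,c\},\{b,d\})$. Neither agent can obtain both $a$ and $b$, and agent 2 cannot obtain $c$, so this is a PNE. Yet $c$ and $b$ form an improving swap.

**Lemma 2.** *Performing an improving swap on a PNE outcome yields a PNE outcome. Hence every PNE of maximum welfare has an efficient outcome.*

*Proof.* Interchange the names $x$ and $y$ in both reports. Up to renaming, this is the same as keeping the reports and interchanging each agent's utilities for $x$ and $y$. For each agent, this raises the value of an item she holds by some $\delta>0$ and lowers the value of an item she does not hold. Her bundle gains $\delta$, and no bundle gains more. So she is still playing a best response. ∎

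The following lemma limits how far the order of picks in a PNE can depart from the true preferences.

**Lemma 3.** *In a PNE, suppose one agent picks $y$ at turn $p$. Let $Z$ be the set of items that the other agent, $i$, receives and likes less than $y$.*

*(a) Agent $i$ has at least $|Z|$ turns after $p$.*

*(b) If no agent has more than $h$ consecutive turns, then at most $h$ items of $Z$ are picked before the next turn of the owner of $y$. If there is no such turn, $|Z|\le h$.*

*Proof.* Say $i=1$, and let $\rho$ be the report of agent 2. Let $\rho[t]$ be the shortest prefix that contains $y$ and is tight for $X$. It exists because $\rho[m]$ is tight. By (X), agent 1 could exchange any item of $X\cap\rho[t]$ for $y$. Hence $Z\cap\rho[t]=\emptyset$. Tightness gives $p\le t$, so
$$|Z|\le n_1(m)-n_1(t)\le n_1(m)-n_1(p),$$
which proves (a).

Let $t'$ be the first turn of agent 2 after $t$, or $m+1$ if there is none. She picks nothing from $\rho[t]$ after turn $t$, so $\rho[t]$ is exhausted before turn $t'$. Agent 1 has at most $n_1(t)+h$ turns before $t'$, and spends $n_1(t)$ of them on $\rho[t]$. Since $p\le t$, this proves (b). ∎

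## 3 Consensus Profiles

If both agents report $\sigma$, the $t$-th item of $\sigma$ goes to agent $\pi(t)$. Call $\sigma$ *stable* if each agent values each of her items at least as much as every later item of the other agent.

**Lemma 4.** *The profile $(\sigma,\sigma)$ is a PNE if and only if $\sigma$ is stable.*

*Proof.* Every prefix of $\sigma$ is tight for both bundles. By (X), the available single exchanges are exactly those that replace an item by a later item of the other agent. ∎

We call the outcome of a stable ranking a *consensus outcome*. Consensus outcomes are efficient: of two items with different owners, the earlier is preferred by its owner.

A *ladder* of an allocation is a sequence of nonempty sets $D_1,\dots,D_k$, contained alternately in the two bundles, such that every item of $D_r$ dominates every item of $D_{r+1}$. Its *word* lists the owner of $D_1$ $|D_1|$ times, then the owner of $D_2$ $|D_2|$ times, and so on. The ladder *fits* if its word is a subsequence of $\pi$, not necessarily a contiguous one.

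**Theorem 1.** *For two agents and any picking sequence, an allocation is a consensus outcome if and only if it is efficient and all its ladders fit. In that case a stable ranking with this outcome can be found in $O(m^2)$ time.*

*Proof.* In a stable ranking, all of $D_r$ precedes all of $D_{r+1}$. This proves necessity.

For sufficiency, we adapt the earliest-deadline-first rule from scheduling. Call an unpicked item *ready* if its owner prefers it to every unpicked item of the other bundle.

> *At each turn, the agent picks, among her own ready items, the one that the other agent likes most. If she has no ready item, she passes.*

Extend $\pi$ by $1212\ldots$ so that the procedure can finish. It does finish, because agent 1's favourite unpicked item is always ready: directly if it is in $X$, and by (E) if it is in $Y$.

We prove the following by induction on $p$. *If $o$ is picked at turn $p$, there is a ladder whose word is not a subsequence of the first $p-1$ turns, and whose last set consists of items of $o$'s owner that the other agent likes at least as much as $o$.*

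Say $o\in X$. Let $p_0$ be the last turn before $p$ at which agent 1 passed or picked an item that agent 2 likes less than $o$. Put $p_0=0$ if there is none. Let $D$ be the set of her picks in $(p_0,p]$. Agent 2 likes every item of $D$ at least as much as $o$, and agent 1 has only $|D|-1$ turns strictly between $p_0$ and $p$. If $p_0=0$, the ladder $(D)$ suffices.

Otherwise, no item of $D$ was ready at turn $p_0$. Let $y$ be agent 1's favourite among the items of $Y$ unpicked at that turn. She prefers $y$ to every item of $D$, so $y$ is picked at a turn $p'$ with $p_0<p'<p$.

Take the ladder given by induction for $y$. Agent 1 prefers every item of its last set to every item of $D$, so by (E) we may append $D$. Any embedding of the old word ends at turn $p'$ or later. Fewer than $|D|$ turns of agent 1 then remain before $p$, which completes the induction.

If all ladders fit, no item is picked after turn $m$. Hence nobody passes, and the order of picks is stable. Each turn takes $O(m)$ time. ∎

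## 4 Pareto Optimal Equilibria of the Alternating Sequence

In this section $\pi=1212\ldots$. For even $m$, a *pairing* of $(X,Y)$ is a partition of $O$ into pairs $(x,y)\in X\times Y$ with two properties:

- **(P1)** In every pair, $x\succ_1y$.
- **(P2)** The *contested* pairs, those with $x\succ_2y$, span pairwise disjoint intervals of the ranking $\succ_2$.

**Theorem 2.** *For two agents and the alternating sequence, the following properties of an allocation are equivalent.*

*(i) It is an efficient PNE outcome.*

*(ii) It is a consensus outcome.*

*For even $m$, they are also equivalent to the following.*

*(iii) It is efficient and has a pairing.*

*Proof.* We have already seen that (ii) implies (i).

*(i) implies (ii).* Suppose some ladder does not fit, and choose such a ladder $D_1,\dots,D_k$ with the fewest items. Clearly $k\ge2$.

Suppose $|D_r|=1$ for some $1<r<k$. Deleting $D_r$ and merging its neighbours gives a smaller ladder, which fits. Between any two turns of one agent there is a turn of the other, so the deleted letter can be put back. This is a contradiction. Hence $|D_r|\ge2$ for $1<r<k$.

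Let $T_r$ be the turn at which the last item of $D_r$ is picked in the PNE. We claim that, for $r<k$, the word of $D_1,\dots,D_r$ is a subsequence of the first $T_r$ turns. This is clear for $r=1$.

For $1<r<k$, apply Lemma 3(b) with $h=1$ to the item picked at $T_{r-1}$. At least $|D_r|-1\ge1$ items of $D_r$ are picked after turn $T_{r-1}+1$. That turn also belongs to the owner of $D_r$. She therefore has at least $|D_r|$ turns in $(T_{r-1},T_r]$, proving the claim.

By Lemma 3(a), the owner of $D_k$ has at least $|D_k|$ turns after $T_{k-1}$. So the ladder fits after all, and Theorem 1 gives (ii).

*(ii) implies (iii).* Write a stable ranking as $x_1,y_1,x_2,y_2,\dots$ and take the pairs $(x_j,y_j)$. Stability gives $x_j\succ_1y_j$, which is (P1). It also gives $y_j\succ_2x_{j'}$ for $j<j'$, which implies (P2).

*(iii) implies (ii).* Consider a ladder with $s$ items whose word $w$ contains $c$ occurrences of $12$ as adjacent letters. Cut $w$ into these $c$ occurrences and single letters. There are $s-c$ pieces, each of which fits into one round of $\pi$. It suffices to prove $s-c\le m/2$.

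At least $s-m/2$ pairs have both items in the ladder. In such a pair $(x,y)$, one item dominates the other, and by (P1) it is $x$. So the pair is contested. Listing the items of the ladder in the order $\succ_2$ spells $w$, and there is an occurrence of $12$ between $x$ and $y$, endpoints included. By (P2), different pairs give different occurrences. Thus $c\ge s-m/2$, and Theorem 1 applies. ∎

**Example 2.** The implication from (i) to (ii) fails for general sequences. Take $\pi=1221$, true rankings $a,b,c,d$ and $b,c,d,a$, and reports $c,a,b,d$ and $b,d,a,c$. Agent 1 can obtain at most one of $a,b,d$, and agent 2 cannot obtain $c$. So $(\{a,c\},\{b,d\})$ is a PNE outcome, and it is efficient. However, its ladder $\{b\},\{c\},\{d\}$ has word $212$ and does not fit.

Next we show that the efficient equilibrium outcomes cannot be listed in polynomial time.

**Proposition 1.** *For the alternating sequence and every $m$, some instance has at least $\varphi^m/(m+1)^2$ efficient PNE outcomes, where $\varphi=(1+\sqrt5)/2$.*

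*Proof.* Let agent 1 rank three lists of items as $A,C,B$, and let agent 2 rank them as $B,C,A$. Take any subsequence of $\pi$ with $n_1(m)-|A|$ ones and $n_2(m)-|B|$ twos. Place $C$ at its positions, in order. Fill the remaining turns of agent 1 with $A$ and those of agent 2 with $B$. This ranking is stable, and different words give different outcomes.

The number $s_m$ of distinct subsequences of $\pi$ satisfies $s_m=1+s_{m-1}+s_{m-2}$, with $s_0=1$ and $s_1=2$. So $s_m\ge\varphi^m$. There are at most $(m+1)^2$ possible pairs of letter counts, and we choose the most frequent. ∎

## 5 Maximizing Welfare for the Alternating Sequence

**Theorem 3.** *For two agents and the alternating sequence, a PNE of maximum welfare among all PNE can be computed with $O(m^3)$ arithmetic operations. The two agents report the same ranking in it.*

*Proof.* By Lemma 2 and Theorem 2, it suffices to find a consensus outcome of maximum welfare.

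If $m$ is odd, add an item that both agents like least, and a final turn for agent 2. The new item must come last in every stable ranking, so consensus outcomes of the two instances correspond. We may therefore assume that $m$ is even.

Number the items so that $o_1\succ_2\dots\succ_2o_m$. Build a graph on the items and $2(m-1)$ further vertices, with these edges:

- a path $a_1,b_1,a_2,b_2,\dots,a_{m-1},b_{m-1}$ whose edges have weight $0$;
- for each $t<m$, an edge $o_ta_t$ of weight $u_1(o_t)$ and an edge $b_to_{t+1}$ of weight $u_2(o_{t+1})$;
- whenever $x\succ_1y$ and $y\succ_2x$, an edge $xy$ of weight $u_1(x)+u_2(y)$.

In a perfect matching, the path vertices matched to items must leave segments of even size. They therefore occur along the path as $a_{s_1},b_{t_1},a_{s_2},b_{t_2},\dots$, with $s_r\le t_r<s_{r+1}$. Regard $(o_{s_r},o_{t_r+1})$ as a pair. No item is matched twice, so these pairs span disjoint intervals of $\succ_2$. Conversely, every family of disjoint intervals, each with at least two items, can be realized in this way.

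Thus perfect matchings correspond to allocations divided into pairs that satisfy (P2), and that satisfy (P1) except possibly on contested pairs. The weight of the matching is the welfare. In particular, every allocation with a pairing is represented.

Take a perfect matching of maximum weight. If a contested pair $(x,y)$ had $y\succ_1x$, swapping its items would give an uncontested pair satisfying (P1) and would raise the welfare. So the matching represents a pairing.

Now suppose $x\in X$ and $y\in Y$ form an improving swap. Perform it, letting $x$ and $y$ take each other's places in their pairs. In one pair, agent 1's item moves up in $\succ_1$ and down in $\succ_2$. In the other, agent 2's item moves down in $\succ_1$ and up in $\succ_2$. Hence (P1) still holds. No pair becomes contested, and the intervals of contested pairs can only shrink, so (P2) still holds. We obtain a pairing of higher welfare, a contradiction.

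The allocation is therefore efficient. By Theorem 2 it is a consensus outcome of maximum welfare, and Theorem 1 supplies the ranking. The graph has $3m-2$ vertices, so Edmonds' weighted matching algorithm can be run with $O(m^3)$ operations [11]. ∎

Rescaling the utilities gives the same result for any positively weighted sum of $u_1(X)$ and $u_2(Y)$.

**Example 3.** Let $\pi=121212$, with the following utilities.

| | $x$ | $a$ | $b$ | $c$ | $d$ | $y$ |
|---|---|---|---|---|---|---|
| $u_1$ | 10 | 9 | 5 | 4 | 3 | 1 |
| $u_2$ | 1 | 8 | 7 | 6 | 2 | 10 |

The bluff and crossout profiles both give agent 1 the bundle $\{x,a,c\}$, with welfare 42. The stable ranking $a,b,x,c,d,y$ gives her $\{x,a,d\}$, with welfare 45.

## 6 Maximizing Welfare for Arbitrary Sequences

Call an allocation *ideal* if every item goes to an agent who values it most.

**Theorem 4.** *For two agents, with the picking sequence part of the input, it is NP-complete to decide whether some PNE outcome is ideal, even with integer utilities of size $O(m^2)$. Hence finding a PNE of maximum welfare is strongly NP-hard.*

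A proposed PNE can be checked using (X), so the problem is in NP. For hardness, we reduce from planar monotone rectilinear 3-SAT, which de Berg and Khosravi [7] proved NP-complete. Each clause has at most three literals, all positive or all negative. The input includes a crossing-free drawing in which variables and clauses are rectangles. The variables lie on a line, with positive clauses on one side and negative clauses on the other. Occurrences are segments perpendicular to that line.

### Layout

**Lemma 5.** *From such a formula one can construct, in polynomial time, vertices $1,\dots,N$ and arcs $(u,v)$ with $u<v$, each assigned to side 1 or side 2, with the following properties.*

*(a) Arcs on the same side span intervals that are nested or have disjoint interiors.*

*(b) Each variable is a vertex. Each clause is a set of consecutive vertices, called its ports, one per literal. Each port lies on exactly one arc, which is on side 1.*

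*(c) The arcs form one directed path per literal occurrence. It runs from the port to the variable if the literal is positive, and from the variable to the port otherwise. These paths meet only at variables.*

*Proof.* Rotate the drawing so that the variables lie on a vertical line, with positive clauses on the left. Replace each rectangle by an interior point, and extend its edges straight to that point. Choose the points with distinct horizontal coordinates. Every edge now runs strictly from left to right.

Draw the graph of a piecewise linear function through all these points, otherwise in general position. Give it a steep peak at each clause, so that the edges at that clause are locally above it. Make each crossing with an edge a new vertex, and number the vertices from left to right.

The pieces of edges above the curve form side 1, and those below form side 2. Planarity gives (a). Finally, split each clause vertex into consecutive ports, ordered so that their arcs remain nested. ∎

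### Construction

Let $q$ be the number of ports, $K=N(q+4)$ and $M=K+1$. Using powers for repetition, define two words
$$P=1\prod_{v=1}^N\bigl(2^M\,P_v\,2^M\,1\bigr),\qquad W=1\prod_{v=1}^N\bigl(2^M\,W_v\,2^M\,1\bigr),$$
where $P_v$ and $W_v$ are as follows.

| Vertex $v$ | $P_v$ | $W_v$ |
|---|---|---|
| positive port | $22\,1^K\,22$ | $?\ z_v$ |
| negative port | $22\,1^K\,22$ | $z_v\ ?$ |
| other | $2\,(12)^K$ | $z_v$ |

Here $z_v$ is a marked letter 2, and $?$ is a wildcard. The $N+1$ letters 1 outside the $P_v$ and $W_v$ are the *anchors*. *Cell* $v$ is the part between the two anchors that surround $P_v$ or $W_v$. The *early* position for $z_v$ is just before the first 1 of $P_v$. Its *late* position is just after the last 1 of $P_v$.

A *window* is an open interval between two letters of $W$, with a side and a demand. We use two kinds.

- An arc $e=(u,v)$ on side $i$ gives a window on side $i$ from $z_u$ to $z_v$, with demand $n_e-q$. Here $n_e$ is the number of letters $i$ of $P$ strictly between the two early positions, minus the number of letters $i$ of $W$ strictly between $z_u$ and $z_v$.
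- A clause with $k$ ports gives a window on side 2 between the anchors enclosing its $k$ cells, with demand $2k+1$.

By Lemma 5, windows on the same side are nested or disjoint. Process them from the inside out. Add *tokens* to each window until it and the same-side windows inside it hold at least its demand in total.

A *placement* maps the letters of $W$, in order, to distinct positions of $P$. Each 1 or 2 goes to an equal letter, and a wildcard may go to either. It also maps each token on side $i$ to its own unused letter $i$ between the images of its window's endpoints.

**Lemma 6.** *If the formula is satisfiable, there is a placement in which exactly one wildcard per clause goes to a 1.*

*Proof.* Fix a satisfying assignment and choose one true literal in each clause. Map the anchors and the blocks $2^M$ to their counterparts. Each vertex lies on the paths of a single variable. Place $z_v$ late if that variable is true, and early otherwise.

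A chosen positive port is late and a chosen negative port is early, so their wildcards can go to a 1. Every other wildcard goes to the first 2 of $P_v$ for a positive port, or the last 2 for a negative port.

The ends of an arc on side $i$ are both early or both late. Moving from early to late passes $K$ letters $i$ at each end; for $i=2$, recall that neither end is a port. So the window contains at least $n_e-q$ unused letters $i$. A clause window contains $4k-k-(k-1)=2k+1$ unused letters 2.

All demands are thus met. By induction, the tokens within any window do not outnumber its unused letters of that side. They can therefore be placed from the inside out. ∎

Let $F_i$ be the number of letters $i$ of $P$ left unused by $W$ when exactly one wildcard per clause goes to a 1. If side $i$ has more than $F_i$ tokens, the formula is unsatisfiable by Lemma 6, and we output a fixed no-instance. Otherwise we construct the following instance.

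*Turns.* Put $n=|P|$ and $H=4(n+3)$. Obtain $\pi$ from $P$ by replacing each 1 by the block $(1^H2)^H$ and each 2 by the block $(2^H1)^H$. Each block has $H^2$ *regular* turns of one agent and $H$ *stray* turns of the other. No agent has more than $h=H+1$ consecutive turns, and
$$nH+h<H^2/4. \tag{1}$$

*Items.* Replace each letter of $W$ by $H^2$ consecutive *chain items*, giving a list $c_1,\dots,c_\ell$. Gap $g$, for $0\le g\le\ell$, is the place after $c_g$ and before $c_{g+1}$.

Replace each token by $H^2$ *side items* on the same side. Their *first gap* directly follows the chain items of the window's left endpoint. Their *last gap* directly precedes those of its right endpoint.

Add side items with first gap $0$ and last gap $\ell$ until side $i$ has $H^2F_i$ items plus one for each stray turn of agent $i$. The number of items is now $m=|\pi|$.

*Utilities.* Both agents rank the chain in order. Agent $i$ ranks items of side $i$ in their first gaps, and items of the other side in their last gaps. Within a gap, she ranks her own side first.

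Set $u_i(c_g)=(m+2)(\ell-g+1)$, plus 1 if $c_g$ comes from a letter $i$. Give the items that she ranks in gap $g$ distinct values in $(m+2)(\ell-g)+\{2,\dots,m+1\}$, consistently with her ranking.

An allocation is ideal exactly when each agent $i$ receives all items of side $i$ and all chain items from letters $i$. Items from wildcards may go to either agent.

### Correctness

*Proof of Theorem 4.* Suppose the formula is satisfiable. Expand the placement of Lemma 6 onto the regular turns, and fill the remaining turns with the added side items. This gives a ranking $\sigma$ with an ideal outcome.

In $\sigma$, the chain is in order and every side item lies between its first and last gaps, inclusive. Relative to the chain, each agent ranks her own items no later than they appear in $\sigma$, and the other agent's items no earlier. Within a gap her own side comes first. Hence $\sigma$ is stable.

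Conversely, suppose some PNE has an ideal outcome. We recover a satisfying assignment in four steps.

*Step 1: an approximate placement.* List the items in the order picked. By Lemma 3(b), each item is preceded by at most $h$ items that it dominates and that belong to the other agent.

Whenever an item is preceded by an item of the same owner that it dominates, exchange their places in the list. This preserves the bound: the later of the two places now holds an item that dominates fewer items, and the earlier place holds an item dominated by fewer. The process terminates, since it reduces the number of inversions with respect to $\succ_1$. In the final list, *each item is preceded by at most $h$ items that it dominates*.

For a letter $j$ of $W$, let $f_j$ be the fraction of its chain items held by agent 1. Give $j$ colour 1 if $f_j\ge1/4$, and colour 2 otherwise. By (1), some chain item of $j$ occupies a regular turn of the agent of that colour and is preceded by at least $h$ other chain items of $j$. Choose one as the *representative* of $j$. Let $\tau(j)$ be the position of $P$ whose block contains it. The letter of $P$ at $\tau(j)$ is then the colour of $j$.

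An item that dominates all chain items of $j$ precedes the representative, as otherwise it would be preceded by $h+1$ items that it dominates. In particular, $\tau$ is nondecreasing.

For $j<j'$, let $\lambda_i(j,j')$ be the sum of three quantities:

- the number of letters $i$ of $W$ strictly between $j$ and $j'$;
- agent $i$'s fractions of the wildcards strictly between them;
- the number of tokens on side $i$ whose windows lie within $(j,j')$.

The corresponding $H^2\lambda_i(j,j')$ items belong to agent $i$. They are dominated by all chain items of $j$ and dominate all chain items of $j'$. So all but $h$ of them lie between the two representatives. There are only $nH$ stray turns, so (1) gives
$$\#\{t\in[\tau(j),\tau(j')]:P(t)=i\}>\lambda_i(j,j')-\tfrac14. \tag{2}$$

*Step 2: the anchors are fixed.* By (2), at least $2M$ letters 2 lie between the images of consecutive anchors. At most $M+K<2M$ letters 2 of cell $v$ precede any 1 of $P_v$. Induction from the left shows that $\tau$ maps each anchor to its counterpart or later. The symmetric induction from the right shows that it maps each anchor to its counterpart or earlier.

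So $\tau$ maps anchors to their counterparts, and letters of colour 2 into their own cells. Let $d_v$ be the number of letters 1 of $P_v$ before $\tau(z_v)$.

*Step 3: each clause chooses a port.* For a clause with $k$ ports, $P$ has $k(2M+4)$ letters 2 between the enclosing anchors. For the same anchors,
$$\lambda_2\ge k(2M+1)+\sum_j(1-f_j)+(2k+1)=k(2M+4)+1-\sum_jf_j,$$
where $j$ ranges over the clause's wildcards. By (2), $\sum_jf_j>3/4$. Since $k\le3$, some wildcard has colour 1. Choose its port $v$.

This wildcard lies between letters of colour 2 in cell $v$, so it maps into the run $1^K$ of $P_v$. Consequently, $d_v=K$ if the port is positive, and $d_v=0$ if it is negative.

*Step 4: the choices are consistent.* We show that every arc $e=(u,v)$ satisfies
$$d_v\ge d_u-(q+4). \tag{3}$$
Let $i$ be its side, and let $R$ be the number of letters $i$ of $P$ strictly between the early positions for $z_u$ and $z_v$. The demand of $e$ gives $\lambda_i(z_u,z_v)\ge R-q$.

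If $i=1$, the left side of (2) equals $R+d_v-d_u$, and (3) follows.

If $i=2$, neither endpoint is a port. Let $b_v$ count the letters 2 of cell $v$ before $\tau(z_v)$. Applying (2) between $z_v$ and each adjacent anchor gives $M-1\le b_v\le M+K+1$. Hence $|b_v-M-d_v|\le1$, and the same holds for $u$. The left side of (2) is
$$R+2+b_v-b_u\le R+4+d_v-d_u,$$
which again gives (3).

If both signs of a variable were chosen, a directed path would lead from a port with $d=K$ to a port with $d=0$. It would have fewer than $N$ arcs, contradicting (3) and $K=N(q+4)$. Thus all chosen literals can be made true together. ∎

## 7 Commitment and the Best Equilibrium for One Agent

In the Stackelberg problem of [5], agent 1 announces a ranking and agent 2 plays a best response. In this section we allow equal utilities for different items; reports are still strict rankings. As in [5], agent 2 breaks ties between best responses in favour of agent 1. Lemmas 1 and 4 and property (X) remain valid.

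**Theorem 5.** *For two agents, any picking sequence and any additive utilities, one can compute in $O(m\log m)$ time a ranking $\sigma$ such that:*

*(a) $(\sigma,\sigma)$ is a PNE that maximizes agent 1's utility among all PNE;*

*(b) $\sigma$ is an optimal Stackelberg strategy for agent 1, and gives her the same utility.*

*If agent 2 has strict preferences, this is also agent 1's utility from a best response to a truthful agent 2.*

*Proof.* A *level set* is a set $T=\{o:u_2(o)\ge c\}$. Call a set $X$ of $n_1(m)$ items *admissible* if $|X\cap T|\le n_1(|T|)$ for every level set $T$. Let $X^*$ be an admissible set maximizing $u_1$, and let $Y^*=O\setminus X^*$.

Against any report, agent 2 can obtain at least $n_2(|T|)$ items of $T$ by reporting truthfully. Her best responses are maximum weight bases, so they also contain at least that many. Hence agent 1's bundle is admissible whenever agent 2 plays a best response. Neither a PNE nor a commitment can give her more than $u_1(X^*)$.

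Let $\rho$ rank the items by decreasing $u_2$, putting $Y^*$ before $X^*$ within each tie. We check that $X^*$ is obtainable against $\rho$. Given $t$, take consecutive level sets with $T\subseteq\rho[t]\subseteq T'$.

- If $\rho[t]\setminus T\subseteq Y^*$, then $|X^*\cap\rho[t]|\le n_1(|T|)\le n_1(t)$.
- Otherwise, $\rho[t]$ contains $Y^*\cap T'$, which has at least $n_2(|T'|)\ge n_2(t)$ items.

Lemma 1 therefore applies. Every set obtainable against $\rho$ is admissible, so obtaining $X^*$ is a best response to $\rho$.

Let agent 1 rank $X^*$ first, in the order of $\rho$, and let $\sigma$ be the order of picks against $\rho$. We claim that $\sigma$ is stable. Agent 2 always picks a most valuable remaining item, so her condition holds.

Suppose $x\in X^*$ precedes $y\in Y^*$ in $\sigma$. A tight prefix $\rho[t]$ consists exactly of the items picked in the first $t$ turns. So if it contains $y$, it contains $x$. By (X), the set $X^*-x+y$ is obtainable against $\rho$, and hence $u_1(x)\ge u_1(y)$.

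Thus $(\sigma,\sigma)$ is a PNE in which agent 1 receives $X^*$. This proves (a) and (b). If agent 2 has strict preferences, $\rho$ is her true ranking.

The admissible sets are the bases of a nested matroid, so $X^*$ can be computed greedily. Insert the items into a heap in order of decreasing $u_2$. On completing a level set $T$, discard items of least $u_1$-value until $n_1(|T|)$ remain. This takes $O(m\log m)$ time. ∎

## 8 Conclusion

For two agents with strict preferences and the alternating sequence, common rankings account for every efficient equilibrium outcome, and a welfare-maximizing equilibrium can be found by matching. For arbitrary sequences, maximizing welfare over equilibria is NP-hard. Maximizing one agent's utility remains easy and also solves her Stackelberg problem.

Our reduction uses picking sequences with long runs. It leaves open the complexity for other fixed patterns, such as $12211221\ldots$, and for round-robin with three or more agents. We also do not know whether the base $\varphi$ in Proposition 1 is the largest possible.

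## References

1. G. Amanatidis, H. Aziz, G. Birmpas, F. Fusco, S. Leonardi, R. Reiffenhäuser. Revisiting the fairness of pure Nash equilibria of Round-Robin. arXiv:2610.23686, 2026.
2. G. Amanatidis, G. Birmpas, F. Fusco, P. Lazos, S. Leonardi, R. Reiffenhäuser. Allocating indivisible goods to strategic agents: Pure Nash equilibria and fairness. *Mathematics of Operations Research* 49(4):2425–2445, 2024.
3. J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011. (General reference for the matroid facts in Section 2.)
4. H. Aziz, S. Bouveret, J. Lang, S. Mackenzie. Complexity of manipulating sequential allocation. *AAAI*, 2017.
5. H. Aziz, P. Goldberg, T. Walsh. Equilibria in sequential allocation. *ADT*, 2017. arXiv:1705.09444.
6. H. Aziz, T. Kalinowski, T. Walsh, L. Xia. Welfare of sequential allocation mechanisms for indivisible goods. arXiv:1511.08280, 2015.
7. M. de Berg, A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications* 22(3):187–205, 2012.
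8. S. Bouveret, J. Lang. Manipulating picking sequences. *ECAI*, 2014.
9. S. J. Brams, D. L. King. Efficient fair division: Help the worst off or avoid envy? *Rationality and Society* 17(4):387–421, 2005.
10. P. W. Goldberg, A. Hollender, G. Tyrovolas. Equilibria of Round-Robin: Computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.
11. H. N. Gabow. Data structures for weighted matching and nearest common ancestors with linking. *SODA*, 1990.
12. T. Kalinowski, N. Narodytska, T. Walsh, L. Xia. Strategic behavior when allocating indivisible goods sequentially. *AAAI*, 2013.
13. D. A. Kohler, R. Chandrasekaran. A class of sequential games. *Operations Research* 19(2):270–277, 1971.
14. M. Lucet, H. Surugue, N. Benabbou, A. Beynier, N. Maudet, A. Novaro. On the convergence of iterated Round Robin. arXiv:2610.23040, 2026.
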